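\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\RR{\mathbb{R}}
\def\GG{\mathbb{G}}
\def\qedp{\hfill{$\blacksquare$}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Synchronization of Identical Linear Systems from Diffusive Measurements: Necessary and Sufficient Conditions under Uniform Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines which identical linear systems $(A,B,C)$ can be synchronized over all uniformly connected time-varying graphs from diffusive measurements. Each agent receives only a weighted sum of relative outputs and the same weighted sum of relative controller variables, whose number is fixed independently of the network. The weights are unknown measurable functions of time, with no dwell time, and all deterministic causal controllers are admitted. On directed graphs the problem is solvable if and only if $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and $C$ is injective on the span of all the imaginary-axis eigenvectors of $A$. One finite-dimensional controller then works on every such graph, with no exchange of controller variables. The last condition excludes harmonic oscillators with a scalar output. On balanced graphs, stabilizability and detectability are necessary and sufficient, however unstable $A$ is. The controller built for that case uses a designated agent, a common clock and an exchange of controller variables.
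\end{abstract}

\section{Introduction}

Whether a group of identical systems can be synchronized depends on the individual dynamics, on the communication graph, and on the signals that each controller can read. For integrators the matter is well understood. It is enough that each agent measures a weighted sum of its differences with its neighbors and that the graph, which may be directed and time-varying, is uniformly connected \cite{Mo}.

Scardovi and Sepulchre \cite{ScSe} showed that uniform connectivity remains sufficient for every stabilizable and detectable linear system without exponentially unstable modes. Their output feedback draws on two further resources: each agent feeds its own {\it absolute} output to a local observer, and the agents exchange controller states. Later designs for the same graphs also use these resources \cite{WiSeAl,ChHoTa}. Simulations in \cite{ScSe} show that static diffusive coupling can fail, both for harmonic oscillators and for double integrators. They leave open whether the fault lies with the controller or with the measurement.

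When only {\it relative} measurements are available, known results restrict the graph. Fixed graphs are treated in \cite{Tu1,SeShBa,LiDuChHu} and fast switching in \cite{KiShBaSe}. Undirected switching graphs with a dwell time are treated in \cite{SuHu} for neutrally stable systems, and in \cite{WaZhFe,ChLiHu} for systems whose instability is below a threshold set by the graph. On the negative side, Tuna \cite{Tu2} showed that a particular static coupling can produce unbounded solutions when the graph and the output matrix both vary with time. We know of no necessary and sufficient condition for general systems and controllers under uniform connectivity alone.

This paper gives such conditions. An agent receives a weighted sum of relative outputs and of a fixed number of relative controller variables. The weights are unknown and measurable in time. The controllers are arbitrary deterministic causal maps, which may depend on the agent, on the size of the network and on its connectivity constants. We prove that synchronization over all uniformly connected directed graphs is possible if and only if
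\begin{enumerate}
\item[(i)] $(A,B)$ is stabilizable;
\item[(ii)] $A$ has no eigenvalue with positive real part;
\item[(iii)] $C$ is injective on $\sum_{\mathrm{Re}\,\lambda=0}\ker(A-\lambda I)$.
\end{enumerate}
Under (ii), detectability asks that $C$ be injective on each of these eigenspaces. Condition (iii) asks for injectivity on their sum. It holds for a chain of integrators observed through its position, and it fails for a harmonic oscillator with a scalar output. When (i)--(iii) hold, one controller of order $n+1$, where $n$ is the order of the system, works on every uniformly connected graph and uses relative outputs only.

For balanced graphs, which include undirected ones, the answer is different: stabilizability and detectability are necessary and sufficient, with no bound on the instability of $A$. Our controller for this case is hybrid. It uses one designated agent, a common clock, and $p+1$ exchanged scalars, where $p$ is the number of outputs.

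Section \ref{sec:pre} fixes the notation and states the problem. Section \ref{sec:obs} proves the two impossibility results behind (ii) and (iii). The characterizations for directed and for balanced graphs are completed in Sections \ref{sec:dir} and \ref{sec:bal}. Section \ref{sec:ext} discusses unweighted graphs and absolute measurements, and Section \ref{sec:ex} returns to the examples of \cite{ScSe}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Terminology}
The Euclidean norm is $|\cdot|$. The stack of real or complex vectors $z_1,\ldots,z_N$ is written $z$, and its disagreement is the seminorm $[z]=\max_{j,k}|z_j-z_k|$. We denote by $E\subseteq\RR^n$ the span of the real and imaginary parts of the eigenvectors of $A$ whose eigenvalues lie on the imaginary axis, zero included. Condition (iii) reads $E\cap\ker C=\{0\}$. The letter $c$ denotes positive constants that may change between formulas.

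\subsection{Communication Graphs}
Fix any two numbers $0<\gamma_0<\gamma_1$ and put $\bar a=(\gamma_0+\gamma_1)/2$. A graph on $N\ge2$ nodes is a family of measurable weights
\[
a_{kj}:[0,\infty)\to\{0\}\cup[\gamma_0,\gamma_1],\qquad a_{kk}=0 .
\]
The edge $(k,j)$ is present when $a_{kj}>0$, and agent $k$ then receives from agent $j$. The adjacency matrix is $A_d=(a_{kj})$, and the Laplacian $L$ is given by $(Lz)_k=\sum_ja_{kj}(z_k-z_j)$. The graph is \emph{balanced} if $\sum_ja_{kj}(t)=\sum_ja_{jk}(t)$ for all $k$ and $t$. We use the integral notion of connectivity of \cite{Mo}.

\begin{definition}
For $T,\delta>0$, the class $\GG(N,T,\delta)$ consists of the graphs on $N$ nodes that have a node $k_0$ with the following property: for every $t\ge0$, every other node is joined to $k_0$ by a directed path of edges $(k,j)$ with $\int_t^{t+T}a_{kj}\ge\delta$. A graph is \emph{uniformly connected} if it belongs to one of these classes.
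\end{definition}

\subsection{Convergence of slow consensus algorithms}
We need the consensus theorem of \cite{Mo} with a rate proportional to a small gain. The argument is standard, and is included because the uniformity matters.

\begin{lemma}\label{le:cons}
Given $(N,T,\delta)$, there are $\alpha,c>0$ with the following property. Let the graph belong to $\GG(N,T,\delta)$, and let $0<\epsilon(t)\le1/T$ and $|\dot\epsilon|\le\epsilon^2$ for $t\ge t_0$. Then the solutions of $\dot z=-\epsilon(t)L(t)z$ satisfy
\[
[z(t)]\le c\,\exp\Big(-\alpha\int_\tau^t\epsilon\Big)[z(\tau)],\qquad t\ge\tau\ge t_0 .
\]
\end{lemma}
\emph{Proof:} Cut $[\tau,\infty)$ into consecutive intervals $J$ with $\int_J\epsilon=1$. Then $|J|\ge T$. Since $\log\epsilon$ varies by at most one on $J$, we have $\epsilon\ge1/(3|J|)$ there. The interval $J$ contains at least $|J|/(2T)$ nonoverlapping windows of length $T$. Each window carries a spanning tree directed to $k_0$ whose edges have integrals at least $\delta$. There are at most $N^N$ trees, so all the edges of one of them satisfy
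\[
\int_J\epsilon\,a_{kj}\ge\delta':=\delta/(6TN^N).
\]
The transition matrix over $J$ is stochastic. Since $N\gamma_1I-L\ge A_d\ge0$ entrywise, it is bounded below by $e^{-N\gamma_1}(I+\int_J\epsilon A_d)$. Its diagonal entries and its entries on the tree are thus at least $\beta=e^{-N\gamma_1}\min(1,\delta')$.

In a product of $i$ consecutive such matrices, consider the rows whose entry in column $k_0$ is at least $\beta^i$. This set contains $k_0$ and gains a node at each step until it is full. Hence a product of $N-1$ matrices multiplies $[z]$ by at most $1-\beta^{N-1}$. As $[z]$ never increases, the estimate follows. \qedp

\subsection{The Synchronization Problem}
Consider the systems
\begin{equation}\label{sys}
\dot x_k=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad k=1,\ldots,N,
\end{equation}
with $x_k\in\RR^n$, $u_k\in\RR^m$ and $y_k\in\RR^p$. The controller of agent $k$ produces $u_k$ and an auxiliary signal $w_k\in\RR^q$. It receives only
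\begin{equation}\label{meas}
\zeta_k=\sum_{j=1}^Na_{kj}(t)(y_j-y_k),\qquad \omega_k=\sum_{j=1}^Na_{kj}(t)(w_j-w_k).
\end{equation}
A \emph{protocol with $q$ channels} is a family of $N$ causal maps $(\zeta_k,\omega_k)\mapsto(u_k,w_k)$ between locally integrable signals. Causal means that the inputs on $[0,t]$ determine the outputs on $[0,t]$. The maps may be nonlinear, discontinuous, time-varying, infinite-dimensional and different for different agents. The initial state of a controller is regarded as part of its map.

A protocol \emph{synchronizes} a graph if, for every $x(0)$, closed-loop solutions exist, every solution on an interval $[0,t]$ can be continued to $[0,\infty)$, and every solution on $[0,\infty)$ satisfies $[x(t)]\to0$.

\medskip
\emph{Synchronization Problem:} Find an integer $q\ge0$ and, for each $(N,T,\delta)$, a protocol with $q$ channels that synchronizes every graph in $\GG(N,T,\delta)$. If this can be done, the problem is \emph{solvable on directed graphs}. If it can be done for the balanced graphs of each class, the problem is \emph{solvable on balanced graphs}.
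\medskip

The negative results below concern this weak requirement. The protocols that we construct achieve the stronger objective of \cite{ScSe}: for some $x_0\in\RR^n$, which depends on the solution,
\begin{equation}\label{goal}
x_k(t)-e^{At}x_0\to0\quad\mbox{and}\quad u_k(t)\to0,\qquad k=1,\ldots,N .
\end{equation}

\section{Obstructions to synchronization on directed graphs}\label{sec:obs}

An agent whose output is a convex combination of the outputs of its neighbors can be connected to all of them and still measure $\zeta_k=0$. When (iii) fails, the free motion can bring every agent into this position in turn.

\begin{theorem}\label{th:hid}
Assume that $E\cap\ker C\ne\{0\}$, and let $N\ge\dim E+1$. There exist a uniformly connected graph with piecewise continuous weights and free solutions $x^h_k=e^{At}z_k$ such that $[x^h(t)]\not\to0$ and
\begin{equation}\label{hid}
\sum_ja_{kj}(t)\,C(x^h_j-x^h_k)=0\qquad\mbox{for all $k$ and $t$}.
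\end{equation}
No protocol, with any number of channels, synchronizes this graph.
\end{theorem}
\emph{Proof:} Take $0\ne v_0\in E\cap\ker C$ and put $v(t)=e^{-At}v_0$. This is a trigonometric polynomial, and $Ce^{At}v(t)=0$. Let $V\subseteq E$ be the span of its values and $d=\dim V$. By analyticity, $v(t)$ lies in a given proper subspace of $V$ only for a discrete set of times. We can therefore choose $t_1,\ldots,t_{d+1}$ successively so that any $d$ of the vectors $v(t_k)$ are independent. These vectors satisfy a relation $\sum_k\sigma_kv(t_k)=0$ in which no coefficient vanishes. Set
\[
z_k=\sigma_kv(t_k)\quad(k\le d+1),\qquad z_k=0\quad(k>d+1).
\]
Then $\sum_kz_k=0$. For $k>d+1$ take $a_{kj}\equiv\bar a$ for all $j\ne k$, which gives (\ref{hid}) for these agents.

Let $k\le d+1$. The $d$ vectors $z_j-z_k$ with $j\le d+1$, $j\ne k$, add up to $-(d+1)z_k$. Their span thus contains every $z_j$, and they form a basis of $V$. Let $b_{kj}(t)$ be the coordinates of $-\bar aN\sigma_k(v(t)-v(t_k))$ in this basis, and let $b_{kj}=0$ for $j>d+1$. Choose $\rho>0$ so small that $|b_{kj}|\le(\gamma_1-\gamma_0)/2$ on
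\[
\Omega_k=\{t\ge0:\ |v(t)-v(t_k)|<\rho\}.
\]
For $j\ne k$, put $a_{kj}=\bar a+b_{kj}$ on $\Omega_k$ and $a_{kj}=0$ elsewhere. On $\Omega_k$,
\[
\sum_ja_{kj}(t)(z_j-z_k)=-\bar aNz_k-\bar aN\sigma_k(v(t)-v(t_k))=-\bar aN\sigma_kv(t).
\]
Multiplication by $Ce^{At}$ gives (\ref{hid}).

By analyticity, $\Omega_k$ is a locally finite union of intervals, so the weights are piecewise continuous. A trigonometric polynomial is almost periodic. Hence there is $\ell$ such that every interval of length $\ell$ contains a time with $|v(t)-v(t_k)|<\rho/2$. Since $\dot v$ is bounded, the measure of $\Omega_k\cap[t,t+\ell+1]$ has a positive lower bound independent of $t$. The graph is therefore uniformly connected, and in fact every edge appears in every window. Moreover $x^h_1-x^h_2$ is a nonzero trigonometric polynomial, so it does not tend to zero.

Finally, let $x$ be a closed-loop solution for some protocol. By (\ref{hid}), $x+x^h$ is a closed-loop solution with the same signals $u,w,\zeta,\omega$. The two cannot both synchronize. \qedp

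\begin{remark}
The last step applies equally to a central controller that knows the graph in advance and collects all the measurements. The network is not detectable modulo synchronized motions, even if $(A,C)$ is observable.
\end{remark}

The second obstruction is present even when $C=I$. Uncertainty in the weights limits the rate at which the agents learn their relative states, and an unstable mode can outgrow that rate. Maintaining a set of initial states compatible with all past measurements is a device familiar from data-rate theorems \cite{TaMi}. Related adversaries are used for consensus lower bounds in \cite{FuNoSc}. Here the signals are exact real numbers, and the ambiguity has to be created by the weights.

\begin{theorem}\label{th:uns}
Assume that $A$ has an eigenvalue with real part $\mu>0$. Let $N\ge n+q+3$ and
\[
\kappa=\frac{\gamma_1-\gamma_0}{4N^{3/2}(\gamma_1+\gamma_0)},\qquad h>\frac1\mu\log\frac1\kappa .
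\]
No protocol with $q$ channels synchronizes every graph in $\GG\big(N,(N+1)h,\gamma_0h/(2N)\big)$.
\end{theorem}
\emph{Proof:} Suppose that such a protocol exists. Choose a real vector $v$ with $|e^{At}v|\ge ce^{\mu t}$ for $t\ge0$, and consider the initial states $x_j(0)=z_jv$ with $z\in\RR^N$. Then
\begin{equation}\label{split}
x_j(t)=z_je^{At}v+r_j(t),\qquad r_j(t)=\int_0^te^{A(t-\tau)}Bu_j(\tau)\,d\tau .
\end{equation}
Assign the slots $J_i=[ih,(i+1)h)$, $i\ge0$, to the agents cyclically. In the graphs built below, the owner of $J_i$ receives from all the other agents on a set $\Omega_i\subseteq J_i$ of measure at least $h/(2N)$, and no other edge is present in that slot. A window of length $(N+1)h$ contains $N$ consecutive slots, so these graphs belong to the stated class. This remains true if the construction is stopped after some slot and followed by the complete graph.

We construct nested closed balls ${\cal B}_i\subset\RR^N$ of radius $\kappa^i$, one set of signals $(u,w,\zeta,\omega)$ on $[0,ih]$, and graphs ${\cal G}_z$ on $[0,ih)$ for $z\in{\cal B}_i$. The induction hypothesis is that, for every $z\in{\cal B}_i$, these same signals and (\ref{split}) form a closed-loop solution on ${\cal G}_z$. Let ${\cal B}_0$ be the unit ball. Assume that stage $i$ has been reached, and let $k$ own $J_i$.

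\emph{Choice of the ball.} The agents $j\ne k$ receive zero during $J_i$. By causality, their signals $r_j$ and $w_j$ on $J_i$ are determined before the weights of agent $k$ are chosen. For $t\in J_i$ take a unit vector $b(t)\in\RR^N$ such that
\begin{equation}\label{ann}
b_k=0,\qquad\sum_{j\ne k}b_j=0,\qquad\sum_{j\ne k}b_jr_j(t)=0,\qquad\sum_{j\ne k}b_jw_j(t)=0 .
\end{equation}
These are $n+q+2<N$ linear equations. To obtain a measurable choice, normalize the first nonzero column of the orthogonal projector onto their solution space.

Consider the $2N$ points obtained by moving the center of ${\cal B}_i$ by $\pm\kappa^i/2$ along a coordinate axis. Some coordinate of $b(t)$ has modulus at least $N^{-1/2}$. Thus, for each $t$, one of these points $z'$ satisfies $|b(t)^Tz'|\ge\kappa^i/(2\sqrt N)$. Fix a point $z'$ for which this holds on a set $\Omega_i\subseteq J_i$ of measure at least $h/(2N)$. Let ${\cal B}_{i+1}$ have center $z'$ and radius $\kappa^{i+1}$. Since $\kappa\le1/(4\sqrt N)$, we have ${\cal B}_{i+1}\subset{\cal B}_i$ and
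\begin{equation}\label{low}
|b(t)^Tz|\ge\frac{\kappa^i}{4\sqrt N},\qquad t\in\Omega_i,\quad z\in{\cal B}_{i+1}.
\end{equation}

\emph{Choice of the weights.} Put $\ell(z)=\sum_j(z_j-z_k)$, so that $|\ell(z)|\le N|z|$. For $z\in{\cal B}_{i+1}$, $t\in\Omega_i$ and $j\ne k$, define ${\cal G}_z$ by
\[
a_{kj}(t)=\bar a+\theta(t,z)b_j(t),\qquad\theta(t,z)=-\bar a\,\frac{\ell(z-z')}{b(t)^Tz}.
\]
By (\ref{low}), $|\theta|\le4N^{3/2}\kappa\bar a=(\gamma_1-\gamma_0)/2$, so the weights lie in $[\gamma_0,\gamma_1]$.

Continue the closed-loop solution for $z=z'$ across $J_i$. This is possible because ${\cal G}_{z'}$ can be completed to a graph of the class. The continuation defines the signals of agent $k$, while those of the other agents are the ones used in (\ref{ann}). Now keep all the signals and replace $z'$ in (\ref{split}) by any $z\in{\cal B}_{i+1}$. On $\Omega_i$, (\ref{ann}) gives
\begin{align*}
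\sum_ja_{kj}(x_j-x_k)&=\bar a\sum_j(r_j-r_k)+\big(\bar a\,\ell(z)+\theta\,b^Tz\big)e^{At}v\\
&=\bar a\sum_j(r_j-r_k)+\bar a\,\ell(z')e^{At}v,\\
\sum_ja_{kj}(w_j-w_k)&=\bar a\sum_j(w_j-w_k).
\end{align*}
Neither expression depends on $z$, and both sums vanish on $J_i\setminus\Omega_i$. Hence (\ref{meas}) holds on ${\cal G}_z$ with the same signals, which completes the induction.

\emph{Conclusion.} Let $z^*$ be the point common to all the balls. It defines a graph of the class and a closed-loop solution on $[0,\infty)$. For $t\in\Omega_i$, (\ref{split})--(\ref{low}) yield
\[
\sqrt N\,[x(t)]\ge\Big|\sum_jb_j(x_j-x_k)\Big|=|b^Tz^*|\,|e^{At}v|\ge\frac{c}{4\sqrt N}\,(\kappa e^{\mu h})^i .
\]
Since $\kappa e^{\mu h}>1$, the disagreement is unbounded, a contradiction. \qedp

\section{Synchronization of linear systems on directed graphs}\label{sec:dir}

Assume now (i)--(iii). Choose a complex Jordan basis for the eigenvalues of $A$ on the imaginary axis. It consists of $\nu=\dim E$ chains
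\[
Av_{b,i}=\lambda_bv_{b,i}+v_{b,i-1},\qquad v_{b,0}=0,\qquad i=1,\ldots,n_b,\quad b=1,\ldots,\nu .
\]
We take real chains for the eigenvalue zero and conjugate chains for conjugate eigenvalues. By (iii), the matrix $C_E=(Cv_{1,1},\ldots,Cv_{\nu,1})$ has full column rank. Let $G_b$ be row $b$ of $(C_E^*C_E)^{-1}C_E^*$, and define
\[
H(\epsilon)=\sum_{b=1}^\nu\sum_{i=1}^{n_b}\binom{n_b-1}{i-1}\epsilon^{2i-1}v_{b,i}G_b .
\]
Conjugate chains have conjugate rows $G_b$, so $H(\epsilon)$ is real. For any $K$ such that $A+BK$ is Hurwitz, consider the controller
\begin{equation}\label{ctrl}
\dot\eta_k=(A+BK)\eta_k-H(\epsilon_k)\zeta_k,\qquad u_k=K\eta_k .
\end{equation}
It combines the change of variable $s_k=x_k-\eta_k$ of \cite{ScSe} with a low gain, a technique used on fixed graphs in \cite{SeShBa}. No channel is needed.

\begin{theorem}\label{th:ctrl}
Assume (i)--(iii), and consider (\ref{sys}), (\ref{ctrl}) with arbitrary initial states.

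(a) For each $(N,T,\delta)$ there is $\epsilon^*>0$ such that, for any common constant gain $\epsilon_k\equiv\epsilon\in(0,\epsilon^*]$, property (\ref{goal}) holds with exponential convergence on every graph in $\GG(N,T,\delta)$.

(b) If $\dot\epsilon_k=-\epsilon_k^5$, with arbitrary $\epsilon_k(0)>0$, then (\ref{goal}) holds on every uniformly connected graph of any size. The errors are $O(e^{-c\sqrt t})$ for some $c>0$ that depends on the graph.
\end{theorem}
\emph{Proof:} Let the graph belong to $\GG(N,T,\delta)$ and put $\epsilon=\epsilon_1$. In case (b), $\epsilon_k^{-4}=\epsilon_k(0)^{-4}+4t$. In both cases there is thus a time $t_0$ after which
\begin{equation}\label{gain}
\epsilon\le\epsilon^*,\qquad|\dot\epsilon|\le\epsilon^4,\qquad|\epsilon_k/\epsilon-1|\le\epsilon^2 .
\end{equation}
The number $\epsilon^*\le\min(1,1/T)$ is chosen below. The constants in the differential inequalities that follow depend only on the system, on the design data and on the class of graphs.

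The variable $s_k=x_k-\eta_k$ satisfies $\dot s_k=As_k+H(\epsilon_k)\zeta_k$. Write
\[
s_k=s_k^-+\sum_{b,i}\epsilon^{2(i-1)}\xi_{k,b,i}\,v_{b,i},
\]
with $s_k^-$ in the stable subspace of $A$. Then $\dot s_k^-=As_k^-$. Fix $k$ and $b$, omit these indices from the coordinates, and put $g_i=\binom{n_b-1}{i-1}$. We obtain
\[
\dot\xi_i=\lambda_b\xi_i+\epsilon^2\xi_{i+1}+\epsilon g_iG_b\zeta_k+\rho_i,
\]
where quantities with index $n_b+1$ are zero and
\[
\rho_i=\epsilon g_i\big((\epsilon_k/\epsilon)^{2i-1}-1\big)G_b\zeta_k-2(i-1)(\dot\epsilon/\epsilon)\,\xi_i .
\]
In the variables $e=\xi_1$ and $f_i=\xi_i-g_i\xi_1$, $2\le i\le n_b$, the main coupling term enters only one equation:
\begin{align}
\dot e&=\lambda_be+\epsilon G_b\zeta_k+\epsilon^2(f_2+g_2e)+\rho_1,\label{eqe}\\
\dot f_i&=\lambda_bf_i+\epsilon^2(f_{i+1}-g_if_2)+\epsilon^2(g_{i+1}-g_ig_2)e+\rho_i-g_i\rho_1 .\label{eqf}
\end{align}
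The map $f\mapsto(f_{i+1}-g_if_2)_i$ is a companion matrix with characteristic polynomial $\sum_ig_i\lambda^{n_b-i}=(\lambda+1)^{n_b-1}$, so it is Hurwitz.

From now on $e$, $f$ and $\rho$ collect all agents and chains, and $\chi$ collects all the $\eta_k$ and $s_k^-$. Recall that $y_k=C(s_k+\eta_k)$ and that the rows $G_b$ form a left inverse of $C_E$. Together with (\ref{gain}), this gives
\begin{align*}
|\zeta|&\le c\big([e]+\epsilon^2[f]+|\chi|\big),\\
\Big|G_b\zeta_k-\sum_ja_{kj}(e_{j,b}-e_{k,b})\Big|&\le c\big(\epsilon^2[e]+\epsilon^2[f]+|\chi|\big),\\
[\rho]&\le c\,\epsilon^3\big([e]+[f]+|\chi|\big).
\end{align*}
Up to the factor $e^{\lambda_bt}$, which has modulus one, (\ref{eqe}) is therefore a forced version of the system in Lemma \ref{le:cons}. Up to the same factor, (\ref{eqf}) is a forced Hurwitz system in the time $\int\epsilon^2$, with the same matrix for all agents. Finally, $\chi$ obeys a Hurwitz system with an input bounded by $c\epsilon|\zeta|$.

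Variation of constants now gives majorants $X\ge[e]$, $Y\ge[f]$ and $Z\ge|\chi|$. For instance, if $F$ is the forcing term in (\ref{eqe}), then $X$ solves $\dot X=-\alpha\epsilon X+c[F]$ with $X(t_0)=c[e(t_0)]$. For suitable fixed $\alpha,c>0$, the majorants satisfy
\begin{align*}
\dot X&\le-\alpha\epsilon X+c\epsilon^2(X+Y)+c\epsilon Z,\\
\dot Y&\le-\alpha\epsilon^2Y+c\epsilon^2X+c\epsilon^3(Y+Z),\\
\dot Z&\le-\alpha Z+c\epsilon(X+\epsilon^2Y+Z).
\end{align*}
Put $U=X+\theta Y+\theta^{-1}Z$ with $\theta=4c/\alpha$. Then
\[
\dot U\le-\big(\tfrac34\alpha-O(\epsilon)\big)\epsilon X-\big(\tfrac34\alpha-O(\epsilon)\big)\epsilon^2\theta Y-\big(\alpha-O(\epsilon)\big)\theta^{-1}Z\le-\tfrac12\alpha\epsilon^2U
\]
if $\epsilon^*$ is small enough. Thus $[s]$, $\eta$, $u$ and $\zeta$ decay exponentially in case (a), and like $e^{-c\sqrt t}$ in case (b).

It remains to identify the limit. On the span of the $v_{b,i}$, which contains the range of $H$, the matrices $e^{\pm At}$ grow at most polynomially. Hence
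\[
x_0=s_1(0)+\int_0^\infty e^{-A\tau}H(\epsilon)\zeta_1\,d\tau
\]
is well defined, and $s_1(t)-e^{At}x_0=-\int_t^\infty e^{A(t-\tau)}H(\epsilon)\zeta_1\,d\tau$ has the same type of decay. Since $x_k=s_k+\eta_k$, (\ref{goal}) follows. \qedp

\medskip
We can now state the first characterization.

\begin{theorem}\label{th:dir}
The Synchronization Problem is solvable on directed graphs if and only if $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and $E\cap\ker C=\{0\}$. In that case it is solved with $q=0$ by one time-invariant nonlinear controller of order $n+1$, common to all agents and to all uniformly connected graphs.
\end{theorem}
\emph{Proof:} Sufficiency is Theorem \ref{th:ctrl}(b). If $(A,B)$ is not stabilizable, there is $\psi\ne0$ with $\psi^*A=\lambda\psi^*$, $\psi^*B=0$ and $\mathrm{Re}\,\lambda\ge0$. Then $|\psi^*(x_1-x_2)|$ is nondecreasing for all inputs, so (i) is necessary. Conditions (ii) and (iii) are necessary by Theorems \ref{th:uns} and \ref{th:hid}. \qedp

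\section{Synchronization of linear systems on balanced graphs}\label{sec:bal}

On a balanced graph, any vectors $\psi_1,\ldots,\psi_N$ satisfy
\begin{equation}\label{bal}
\sum_{k,j}a_{kj}\psi_k^T(\psi_j-\psi_k)=-\frac12\sum_{k,j}a_{kj}|\psi_j-\psi_k|^2 .
\end{equation}
A high gain therefore makes outputs agree along the edges that are present. This alone does not give fast synchronization, because an agent that has agreed with one neighbor is later pulled away by another. We let a flag spread from a designated agent and freeze the agents that carry it. The flag has a role similar to that of the freshness index in \cite{MiRiBaSu}, where each neighbor's message is received separately. Here only the sums (\ref{meas}) are available, and an agent finds the value at which to freeze by a least-squares fit to its own past trajectory.

Let $(A,B)$ be stabilizable and $(A,C)$ detectable. Choose $K$ with $A+BK$ Hurwitz, and coordinates in which
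\[
A=\begin{pmatrix}A_o&0\\A_{21}&A_{22}\end{pmatrix},\qquad C=(C_o\ \ 0),
\]
with $(A_o,C_o)$ observable and $A_{22}$ Hurwitz. Agent $k$ runs
\[
\dot\eta_k=(A+BK)\eta_k-\begin{pmatrix}d_k\\0\end{pmatrix},\qquad u_k=K\eta_k,\qquad w_k=(C\eta_k,\phi_k),
\]
where $d_k$ is a correction and $\phi_k\in\{0,1\}$ is the flag. The first block of $\eta_k$ may also jump. Agent $1$ is always flagged and makes no corrections or jumps.

Put $s_k=x_k-\eta_k$ and let $e_k$ be the first block of $s_k-s_1$. Then $\dot s_1=As_1$, and $\dot e_k=A_oe_k+d_k$ between jumps. Let $S$ be the set of flagged agents. From (\ref{meas}), an unflagged agent $k$ obtains
\[
\tilde\zeta_k=\sum_ja_{kj}C_o(e_j-e_k),\qquad\pi_k=\sum_{j\in S}a_{kj}.
\]

Time is divided into epochs $i=1,2,\ldots$ Epoch $i$ consists of $i$ rounds of length $i$ and uses a gain $g_i\ge1$. When an epoch begins, only agent $1$ is flagged. Within a round let $t\in[0,i]$ be the local time, and put
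\[
\Psi(t)=C_oe^{A_ot},\qquad z_k(t)=e^{-A_ot}e_k(t).
\]
The rules of a round are as follows.
\begin{enumerate}
\item A flagged agent uses $d_k=0$, so that $\dot z_k=0$.
\item An unflagged agent uses $d_k=g_ie^{A_ot}\Psi^T\tilde\zeta_k$, so that $\dot z_k=g_i\Psi^T\tilde\zeta_k$.
\item At the end of the round, an unflagged agent with $\int_0^i\pi_k\ge1/i$ raises its flag and resets $\eta_k$ so that $z_k$ becomes
\begin{equation}\label{jump}
z_k^+=M_k^{-1}\int_0^i\pi_k\Psi^T\Psi z_k\,dt,\qquad M_k=\int_0^i\pi_k\Psi^T\Psi\,dt .
\end{equation}
\end{enumerate}
For $\xi\ne0$, observability makes $\Psi(t)\xi$ a nonzero analytic function. Hence $M_k$ is positive definite in closed loop. The agent does not know $z_k$, but the jump $z_k^+-z_k(i)$ involves only the increments $z_k(t)-z_k(i)$, which it has generated itself. The rules therefore define a protocol with $p+1$ channels. Within each round the closed loop is a linear differential equation, so solutions exist for all time and are unique.

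\begin{lemma}\label{le:round}
For each $i$ there is $R_i\ge1$, depending only on $i$, $A_o$, $C_o$ and $\gamma_1$, with the following property. Let the graph be balanced and $N\le i$. Suppose that, at the start of a round of epoch $i$,
\[
|e_k|\le D\ \mbox{ for all $k$},\qquad|e_k|\le Dg_i^{-1/2}\ \mbox{ for $k\in S$}.
\]
Then the same bounds, with $R_iD$ in place of $D$, hold during the round and also after the jumps, for the enlarged set $S$.
\end{lemma}
\emph{Proof:} Write $g=g_i$, and let $\lesssim$ denote inequality up to a factor that depends only on $i$, $A_o$, $C_o$ and $\gamma_1$. Put
\[
\psi_k=\Psi z_k,\qquad Q=\frac12\sum_{k,j}a_{kj}|\psi_j-\psi_k|^2,\qquad V=\frac12\sum_{k\notin S}|z_k|^2 .
\]
The Cauchy--Schwarz inequality gives $\sum_k|\tilde\zeta_k|^2\le2i\gamma_1Q$. By (\ref{bal}),
\[
\dot V=-gQ-g\sum_{k\in S}\psi_k^T\tilde\zeta_k\le-\frac g2Q+g\,i\gamma_1\sum_{k\in S}|\psi_k|^2 .
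\]
The flagged $z_k$ are constant, so the last term is $\lesssim D^2$. Integration yields
\[
V(t)\lesssim D^2,\qquad\int_0^iQ\lesssim D^2/g .
\]
This proves the bounds before the jumps. For an agent that jumps,
\begin{equation}\label{fit}
\int_0^i\pi_k|\psi_k|^2\le2\int_0^i\sum_{j\in S}a_{kj}\big(|\psi_k-\psi_j|^2+|\psi_j|^2\big)\lesssim D^2/g .
\end{equation}
The functions $\pi$ on $[0,i]$ with $0\le\pi\le i\gamma_1$ and $\int\pi\ge1/i$ form a weak-$*$ compact set. The smallest eigenvalue of $\int\pi\Psi^T\Psi$ is continuous and positive on this set, so $\|M_k^{-1}\|\lesssim1$. By (\ref{jump}), $z_k^+=M_k^{-1}\int\pi_k\Psi^T\psi_k$. The Cauchy--Schwarz inequality and (\ref{fit}) then give $|z_k^+|\lesssim Dg^{-1/2}$. Returning to $e_k=e^{A_ot}z_k$ only changes the constant. \qedp

\begin{theorem}\label{th:bal}
The Synchronization Problem is solvable on balanced graphs if and only if $(A,B)$ is stabilizable and $(A,C)$ is detectable. In that case the gains $g_i$ can be chosen so that the protocol above, with $p+1$ channels, one designated agent and a common clock, achieves (\ref{goal}) with exponential convergence on every balanced uniformly connected graph of any size.
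\end{theorem}
\emph{Proof:} Stabilizability is necessary as in Theorem \ref{th:dir}. If $(A,C)$ is not detectable, some free solution has zero output and does not tend to zero. Adding it to $x_1$ changes none of the signals, so detectability is also necessary.

For sufficiency, take a balanced graph in $\GG(N,T,\delta)$ and an epoch $i\ge\max(N,T,N/\delta)$. Suppose that some agents are unflagged during a round. By uniform connectivity, some edge between $S$ and its complement, in one direction or the other, has integral at least $\delta$ over the round. By balance, the total weights in the two directions are equal. Hence $\sum_{k\notin S}\int_0^i\pi_k\ge\delta$, and some unflagged agent has $\int_0^i\pi_k\ge\delta/N\ge1/i$. A new flag is thus raised in each round until all the agents are flagged, which happens within the epoch.

Let $D_i=\max_k|e_k|$ at the start of epoch $i$, and put $P_i=R_i^{\,i}D_i$. Since $e_1=0$, Lemma \ref{le:round} applies to the first round with $D=D_i$, and then to each later round in succession. It gives $|e_k|\le P_i$ throughout the epoch and $D_{i+1}\le g_i^{-1/2}P_i$. Choose
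\[
g_i^{1/2}=R_{i+1}^{\,i+1}\exp(i^3),
\]
which does not depend on the graph. Then $P_{i+1}\le\exp(-i^3)P_i$ for all large $i$. Epoch $i$ ends no later than time $i^3$, so the $e_k$ tend to zero faster than any exponential.

The second block of $s_k-s_1$ obeys a Hurwitz system driven by $A_{21}e_k$, so $s_k-s_1\to0$ exponentially. The plant state does not jump, and
\[
\frac d{dt}(x_k-s_1)=(A+BK)(x_k-s_1)-BK(s_k-s_1).
\]
Therefore $x_k-s_1$ and $u_k=K(x_k-s_k)$ tend to zero exponentially. As $s_1=e^{At}s_1(0)$, this is (\ref{goal}). \qedp

\begin{remark}
The gains grow only because $(N,T,\delta)$ is unknown. For a known class one can repeat a single epoch $i\ge\max(N,T,N/\delta)$ with a fixed gain $g>R_i^{\,2i}$. Also, agent $1$ ignores what it receives, so its weights $a_{1j}$ are irrelevant. The theorem thus covers leader--follower graphs with undirected links among the followers, as in \cite{ChLiHu}. It removes the bound on the instability of $A$ required there for static feedback, at the price of a hybrid controller with communication.
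\end{remark}

\section{Extensions and Generalizations}\label{sec:ext}

\subsection{Unweighted Graphs}
Section \ref{sec:obs} uses weights that range over an interval. For linear controllers this is inessential. Call a protocol \emph{linear} if each controller is a finite-dimensional linear system with measurable, locally bounded coefficients and $w_k$ is a linear function of its state. For these protocols we require, as usual, synchronization from all initial controller states. The next lemma is a linear instance of infinite-time relaxation \cite{InSoWa}.

\begin{lemma}\label{le:relax}
If a linear protocol synchronizes all the graphs in $\GG(N,T,\delta/2)$ with piecewise constant weights in $\{0,\gamma_1\}$, then it synchronizes all the graphs in $\GG(N,T,\delta)$.
\end{lemma}
\emph{Proof:} The closed loop has the form $\dot X=\big(F_0(t)+\sum_{k,j}a_{kj}(t)F_{kj}(t)\big)X$. Suppose that, on a graph in $\GG(N,T,\delta)$, some solution has $[x(t_l)]\ge c$ for all $l\ge1$. We may take $t_0=0$ and $t_{l+1}\ge t_l+T$.

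On each interval $[t_l,t_{l+1}]$, the weights are weak-$*$ limits of piecewise constant weights $a'$ with values in $\{0,\gamma_1\}$. Along such an approximation, the primitives of the weights and the transition matrices $\Phi'$ converge uniformly. Gronwall's inequality gives bounds $\|\Phi'(t,t_l)\|\le\Lambda_l$ for $0\le t\le t_l$ that do not depend on $a'$. Choose $a'$ on $[t_l,t_{l+1}]$ so that the primitives from $t_l$ differ by at most $\delta/8$ and
\[
|\Phi'(t_l,t_{l+1})X(t_{l+1})-X(t_l)|\le2^{-l}/\Lambda_l .
\]
A window of length $T$ overlaps at most two of these intervals, so the new graph belongs to $\GG(N,T,\delta/2)$. By telescoping, $X'(t)=\lim_l\Phi'(t,t_l)X(t_l)$ exists, solves the new closed loop, and satisfies $|X'(t_l)-X(t_l)|\le2^{1-l}$. This solution does not synchronize, a contradiction. \qedp

\medskip
Consequently, for linear protocols, conditions (i)--(iii) remain necessary and sufficient when only unweighted switching graphs, without a dwell time, are allowed.

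\subsection{Absolute Output Measurements}
Suppose that (i) and (ii) hold and that $(A,C)$ is detectable, as in \cite{ScSe}, but that (iii) fails. By Theorem \ref{th:hid}, communication without absolute measurements does not suffice. Absolute measurements without communication do not suffice either, if an agent with $\zeta_k\equiv0$ is required to apply no control: the motion $x^h$ is then a closed-loop solution. In this sense both resources used in \cite{ScSe} are needed.

When both are available in addition to $\zeta_k$, it is enough to exchange $q=\dim(E\cap\ker C)$ scalars. Let each agent run a local observer with state $\hat x_k$ and send $w_k=W\hat x_k$, where $W\in\RR^{q\times n}$ is injective on $E\cap\ker C$. The observer error only adds stable modes. The augmented system with output $(y_k,w_k)$ therefore satisfies (i)--(iii), and Theorem \ref{th:ctrl} applies.

\section{Examples}\label{sec:ex}

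Static diffusive coupling fails in both examples of \cite{ScSe}. Theorem \ref{th:dir} shows that only one of the two systems can be synchronized on all uniformly connected graphs by a better use of the same measurement.

\medskip
\emph{Example 1: Harmonic oscillators}\\
Let $\dot x_{1k}=x_{2k}$, $\dot x_{2k}=-x_{1k}+u_k$ and $y_k=x_{2k}$. The system is passive and observable, but $E=\RR^2$ and (iii) fails. An explicit graph is obtained from three free oscillators with outputs $y_k^h=\sin(t-2\pi k/3)$. For $\{j,k,l\}=\{1,2,3\}$, put
\[
a_{kj}(t)=\begin{cases}|y^h_l(t)-y^h_k(t)|,&|y^h_k(t)|\le1/4,\\0,&\mbox{otherwise}.\end{cases}
\]
Whenever $|y_k^h|\le1/4$, this output lies between the other two, and the two terms of $\zeta_k$ cancel. The graph has period $\pi$ and its nonzero weights lie in $[0.46,1.22]$. In each period, every edge is present during an interval of length $2\arcsin(1/4)>1/2$. No protocol synchronizes this graph.

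\medskip
\emph{Example 2: Double integrators}\\
Let $\dot x_{1k}=x_{2k}$, $\dot x_{2k}=u_k$, and $y_k=x_{1k}+x_{2k}$ or $y_k=x_{1k}$. Here $E$ is the position axis and (iii) holds. With $K=(-1\ \ {-1})$, the controller of Theorem \ref{th:ctrl}(b) is
\[
u_k=-\eta_{1k}-\eta_{2k},\qquad\dot\eta_{1k}=\eta_{2k}-\epsilon_k\zeta_k,\qquad\dot\eta_{2k}=u_k-\epsilon_k^3\zeta_k,\qquad\dot\epsilon_k=-\epsilon_k^5 .
\]
It synchronizes any number of double integrators on any uniformly connected graph.

\section{Conclusion and future work}

For identical linear systems that receive only diffusive signals through a fixed number of channels, we have characterized when synchronization is possible under uniform connectivity with unknown measurable weights. On directed graphs the conditions are stabilizability, the absence of exponentially unstable modes, and injectivity of the output on the span of the imaginary-axis eigenvectors. On balanced graphs they are stabilizability and detectability.

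Several questions remain. We do not know whether the designated agent and the channels can be removed from Theorem \ref{th:bal}. The necessity results do not cover nonlinear protocols on unweighted graphs, or weights that stay constant for a prescribed dwell time. Measurement noise, which matters for the high gains of Section \ref{sec:bal}, has not been considered.

\end{document}
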